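# Learned Features Need Labels: A Distribution-Free Separation Between Supervised and Unsupervised Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzilai (2026) showed that a gradient-trained network can learn, under every input distribution, a class that no small fixed feature map represents. We observe that his result survives if the hidden layer is trained without labels. We ask whether features computed from unlabeled data always suffice for distribution-free learning, and show that they do not.

We construct Boolean classes that a logarithmic-depth ReLU network, trained layerwise by gradient steps and pruning, learns under every distribution in time $\operatorname{poly}(n,1/\varepsilon)$. Linear predictors need norm $2^{\Omega(n)}$ to reach hinge loss $1/2$ on these classes, even over features chosen with exact knowledge of the input distribution. For a two-layer network with one hidden-layer step and runtime $R$, the corresponding bound is $R^{\Omega(\log R/\log\log R)}$. For statistical query learners, we prove an exponential separation in dimension, for classification error and unrestricted weights.

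## 1 Introduction

When a neural network outperforms every fixed feature map, does it owe the advantage to the labels, or only to having seen the inputs? For a single input distribution, the standard lower bounds already let the features depend on that distribution, so the advantage comes from the labels. In the distribution-free setting, a fixed map must serve all distributions at once. A network might beat it merely by adapting to the distribution at hand.

This is what happens in the separation of Barzilai (2026), which addresses a question of Feldman, Kamath and Srebro (2026). If every label in his hidden-layer step is replaced by $+1$, his theorem still holds (Proposition 6).

To measure the power of such features, let $\mathcal L_{\mathcal D,h}(F):=\mathbb E_{x\sim\mathcal D}(1-h(x)F(x))_+$ be the hinge loss. The *unsupervised margin complexity* $\operatorname{umc}_\varepsilon(\mathcal H)$ is the infimum of all $W$ with the following property. For every distribution $\mathcal D$ there is a random map $\varphi$ into a Hilbert space, with $\mathbb E_{\varphi,x}\|\varphi(x)\|^2\le1$, such that

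$$\mathbb E_\varphi\inf_{\|w\|\le W}\mathcal L_{\mathcal D,h}(\langle w,\varphi\rangle)\le\varepsilon\qquad\text{for all }h\in\mathcal H.$$

This is the worst case over $\mathcal D$ of the distributional margin complexity of Kamath, Montasser and Srebro (2020), with their bound on $\sup\|\varphi\|$ relaxed to a second moment. It covers a linear readout on top of any pretraining method, given unlimited unlabeled data and computation. Our question is:

> *If gradient-based training learns $\mathcal H$ efficiently under every distribution, must $\operatorname{umc}_\varepsilon(\mathcal H)$ be polynomial in the runtime?*

There are reasons to expect a positive answer. Every class of bounded VC dimension has bounded $\operatorname{umc}_\varepsilon$, however large its dimension complexity (Kamath et al., 2020). Moreover, the usual examples of supervised feature learning rely on a correlation between the labels and some simple function. An adversary who chooses the distribution can typically remove that correlation.

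**Our contribution.** The answer is negative, by an exponential margin.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$. For all sufficiently large $R$, there are classes $\mathcal H,\mathcal H'$ of total Boolean functions such that:*

1. *Algorithm 1 on a two-layer ReLU network learns $\mathcal H$ distribution-free to expected hinge loss $\varepsilon$ in time $R$, and $\operatorname{umc}_{1/2}(\mathcal H)\ge R^{\Omega(\log R/\log\log R)}$.*
2. *Algorithm 1 on a ReLU network of depth $O(\log R)$ does the same for $\mathcal H'$, and $\operatorname{umc}_{1/2}(\mathcal H')\ge2^{R^{\Omega(1)}}$.*

The networks end in a linear readout of polynomial norm, so both sides are held to the same standard. We also prove lower bounds for classification error (Proposition 3(b) and Theorem 5).

Section 2 gives the classes and the algorithm, and Section 3 states the results. Sections 4 and 5 outline and prove the learning guarantee. The remaining proofs are in the appendix.

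### 1.1 Related work

**Distribution-free separations.** Patel (2026) separated statistical query (SQ) learning from exact dimension complexity. Barzilai (2026) did so for two-stage network training, and Chen, Liang and Wang (2026) for ordinary SGD. These lower bounds concern one exact representation shared by all distributions. According to Chen et al., Mausberg (2026) treats stronger representation variants for SQ learning using incidence constructions; we know that work only through their account.

The closest earlier result is that of Allen-Zhu and Li (2019). Their residual network learns real-valued targets $F+\alpha\,G\circ F$ under any distribution, and their kernel lower bound applies to distribution-dependent features. The comparison is between squared losses of order $\alpha^4$ and $\alpha^2$, for a small $\alpha$ fixed by the class. Our networks reach any accuracy on Boolean targets, while unsupervised features do essentially no better than the zero predictor.

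**Hints and layerwise training.** Parities can be made learnable by leaking their support through the input distribution (Daniely and Malach, 2020) or through lower-order terms (Abbe et al., 2021). Daniely (2026) learns deep models from auxiliary labels. We have one label per example and no control over the distribution.

Several of our tools are borrowed. Our gradient step implements the elimination rule of Valiant (1984). Sparse binary initialization for parities appears in Edelman et al. (2023). Growing layers from pairs of units and then pruning goes back to Ivakhnenko (1971). Lemma 2(i) is a probabilistic disperser construction in the style of Sipser (1988), and short lists are merged along a tree as in Ngo, Porat and Rudra (2011). Chen et al. (2026) also extend a class to the cube by a quadratic validity test and treat a few exceptional positives separately.

## 2 Setting

**General notation.** Throughout, $n$ is sufficiently large and $N:=2^n$. For $V\subseteq[n]$ and $z\in\{0,1\}^n$, let $\pi_V(z):=\bigoplus_{i\in V}z_i$ and $\chi_V:=1-2\pi_V$. We write $(u)_+=\operatorname{ReLU}(u)$ and take $\operatorname{sign}(0)=0$. Set

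$$t:=\lceil\log_2(16n^3)\rceil,\qquad K:=2n2^t,\qquad L:=K+n,\qquad k:=\lceil\sqrt{n/\log n}\rceil .$$

Thus $K,L=\Theta(n^4)$.

**Distribution-free learning.** A learner receives i.i.d. examples $(x,h(x))$ with $x\sim\mathcal D$ and returns a score $F$. We require $\mathbb E\,\mathcal L_{\mathcal D,h}(F)\le\varepsilon$ for every $\mathcal D$ and every $h\in\mathcal H$. A score predicts $+1$ exactly when it is nonnegative, so its classification error is at most its hinge loss.

**The hypothesis classes.** An *alarm system* consists of functions $\alpha_c:\{0,1\}^D\to\mathbb Z_{\ge0}$ for $c\in\mathcal C$, and a subset $\mathcal C_S\subseteq\mathcal C$ for each $S\subseteq[n]$. Alarm $c$ is *silent* on $r$ if $\alpha_c(r)=0$, and *fires* otherwise. We use two systems, both with $|\mathcal C|\le N$.

* **Flat.** Partition $[n]$ into sets $I_1,\dots,I_k$ of size at most $\lceil n/k\rceil$. Let $\mathcal C:=\{(i,V):i\in[k],\,V\subseteq I_i\}$ and $\mathcal C_S:=\{(i,S\cap I_i):i\in[k]\}$. Each $\alpha_c$ is the AND of its own $t$ bits of $r$.
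* **Tree.** Fix a balanced binary tree with leaves $[n]$, and identify each node with its set of leaves. Let $\mathcal C:=2^{[n]}$ and $\mathcal C_S:=\{S\cap I:I\text{ an internal node}\}$. The string $r$ consists of patches $r_{ij}\in\{0,1\}^n$ for $i\in[2n]$ and $j\in[t]$, and

$$\alpha_V(r):=\sum_{i=1}^{2n}\operatorname{ReLU}\Big(\sum_{j=1}^t\pi_V(r_{ij})-t+1\Big).\tag{1}$$

Given $G:\{0,1\}^n\to\{0,1\}^D$, let $g_S(s):=1$ if all alarms in $\mathcal C_S$ are silent on $G(s)$, and $g_S(s):=0$ otherwise. We call $s$ a *seed*. The following lemma is proved in Section 5.1.

**Lemma 2 (Hint map).** *For each system there is a map $G$, computed by a circuit of size $\operatorname{poly}(n,D)$, such that:*

* *(i) any $K$ distinct alarms are simultaneously silent on $G(s)$ for fewer than $L$ seeds $s$;*
* *(ii) for every $S$, at most $N/n$ seeds have $g_S(s)=0$;*
* *(iii) the matrix $A_{S,s}:=g_S(s)\chi_S(s)$ has operator norm at most $2N^{3/4}$.*

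Fix such a $G$ and a prime $Q\in[4nL,8nL]$. View $s$ as the polynomial $s(\xi)=\sum_is_i\xi^{i-1}$ over $\mathbb F_Q$. Fix a NAND circuit of size $\operatorname{poly}(n,D)$ that computes the following from $s$, on separate wires:

* the *fingerprint* bits $\mathbf 1[s(\xi)=v]$, for $\xi,v\in\mathbb F_Q$;
* in the flat case, two patches $x^{(1)}=(\alpha_c(G(s)))_{c\in\mathcal C}$ and $x^{(2)}=(\pi_V(s))_{(i,V)\in\mathcal C}$;
* in the tree case, the patch $s$ and the patches of $r=G(s)$.

Let $E(s)\in\{0,1\}^d$ list the values of all wires, including the inputs. Strings of this form are *valid*. On the whole cube $\{0,1\}^d$, define

$$h_S(x):=\begin{cases}\chi_S(s)&\text{if }x=E(s)\text{ and }g_S(s)=1,\\-1&\text{otherwise.}\end{cases}$$

The two resulting classes $\{h_S\}_{S\subseteq[n]}$ are $\mathcal H_n^{\rm flat}$, with $d=2^{\Theta(\sqrt{n\log n})}$, and $\mathcal H_n^{\rm tree}$, with $d=\operatorname{poly}(n)$.

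**Proposition 3.** *Take either class. Let $\mathcal D_0$ be the law of $E(s)$ for uniform $s$, and let $S$ be uniform.*

*(a) For every map $\varphi$ into a Hilbert space and all vectors $w_S$ of norm at most $W$,*

$$\mathbb E_S\,\mathcal L_{\mathcal D_0,h_S}(\langle w_S,\varphi\rangle)\ge1-\frac1n-\frac{2W}{2^{n/4}}\big(\mathbb E_{\mathcal D_0}\|\varphi\|^2\big)^{1/2}.$$

*Hence $\operatorname{umc}_{1/2}\ge2^{n/4}/5$.*

*(b) Suppose that $\varphi$ has dimension $p$ and the scores $\langle w_S,\varphi(x)\rangle$ are integers in $[-U,U]$. If their classification error under $\mathcal D_0$, averaged over $S$, is at most $1/4$, then $\max\{p,U\}\ge2^{\Omega(n^{1/4})}$.*

The proof is in Appendix B.1. Part (b) uses a recent theorem of Wunderlich (2026), and nothing else depends on it.

**The networks.** The learner knows $n$, $d$ and the locations of the patches. It does not know $G$ or the circuit. Both networks contain the constant feature and the fixed *pair units* $\operatorname{ReLU}(x_a+x_b-1)=x_ax_b$ for $a\le b$. Their trained parts are convolutional.

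The *two-layer network*, used for $\mathcal H_n^{\rm flat}$, applies $J$ filters to both patches. Its learned features are

$$\phi_{jp}(x):=\operatorname{ReLU}(\langle w_j,x^{(p)}\rangle+b_{jp}),\qquad j\in[J],\ p\in\{1,2\}.$$

Independently, each filter entry is initialized as $\operatorname{Bernoulli}(1/K)$, each $b_{jp}$ uniformly in $\{-k,\dots,0\}$, and each output weight $a_{jp}$ uniformly in $\{-1,0\}$.

The *deep network*, used for $\mathcal H_n^{\rm tree}$, holds *channels* at each node of the tree. A channel is a function applied to every patch. Leaf $i$ holds $z\mapsto0$ and $z\mapsto z_i$. At an internal node, each pair of channels $f,f'$ retained by the two children gives a candidate channel

$$\operatorname{ReLU}(f-f')+\operatorname{ReLU}(f'-f)=f\oplus f'.$$

The candidates at node $I$ are therefore $\pi_V$ for distinct sets $V\subseteq I$. Each feeds a pooled unit $\alpha_V$, computed by (1). The learned features are the pooled units of all retained channels, together with the retained root channels evaluated on the patch $s$.

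**Training algorithm.** We follow the two-stage scheme of Barzilai (2026), with the hinge loss and without injected noise. The hyperparameters are in Appendix A.

> **Algorithm 1: Two-stage hinge training**
>
> **Stage 1.** Draw $B$ examples, and let $\widehat{\mathcal L}$ be their average hinge loss.
>
> * *Two-layer network.* For the score $-2+\sum_{j,p}a_{jp}\phi_{jp}$, take one signSGD step projected onto nonnegative weights: $w_j\leftarrow\big(w_j-\operatorname{sign}\nabla_{w_j}\widehat{\mathcal L}\big)_+$.
> * *Deep network.* Visit the internal nodes from the bottom up. At each node, attach the score $-2-\sum_Vv_V\alpha_V$ to the candidates, with $v=\mathbf 1$. Take one step $v\leftarrow v-\operatorname{sign}\nabla_v\widehat{\mathcal L}$, and prune the channels with $v_V=0$. If more than $K$ remain, retain any $K$.
>
> **Stage 2.** Freeze the vector $\phi$ of all fixed and learned features. Starting from $a=0$, run $T$ steps of SGD with step size $\eta$ on the hinge loss of $\langle a,\phi\rangle$. Use fresh examples and project onto $\|a\|\le R_{\rm out}$. Return the score of the average iterate.

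## 3 Main Results

**Theorem 4.** *For every $\varepsilon\in(0,1/4)$, Algorithm 1 learns the following classes to expected hinge loss at most $\varepsilon$, under every distribution on $\{0,1\}^d$:*

1. *$\mathcal H_n^{\rm flat}$, with the two-layer network, in time $2^{O(\sqrt{n\log n})}\operatorname{poly}(1/\varepsilon)$;*
2. *$\mathcal H_n^{\rm tree}$, with the deep network, in time $\operatorname{poly}(n,1/\varepsilon)$.*

Both runtimes are polynomial in the input dimension.

*Proof of Corollary 1.* Take $n=\lfloor c\log^2R/\log\log R\rfloor$ for the flat class and $n=\lfloor R^c\rfloor$ for the tree class, where $c>0$ is a small constant. For large $R$, Theorem 4 bounds the runtime by $R$. Proposition 3(a) gives the lower bounds. ∎

A few labels do not close the gap. Suppose that $b$ bits about the target select one of $2^b$ normalized feature maps. Concatenating these maps and scaling by $2^{-b/2}$ gives one unsupervised map. Hinge loss $1/2$ therefore requires $W2^{b/2}\ge2^{n/4}/5$. For polynomial $W$ this means $b\ge n/2-O(\log n)$, although $n$ bits identify the target outright.

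For SQ learners, parities can be replaced by arbitrary functions. Recall that a query of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of a labeled example, up to error $\tau$.

**Theorem 5.** *For every family of functions $f_S:\{0,1\}^n\to\{\pm1\}$, $S\subseteq[n]$, there are functions $f'_S$ such that:*

* *each $f'_S$ differs from $f_S$ on at most a $1/n$ fraction of the cube;*
* *$\{f'_S\}$ is learnable distribution-free to classification error $\varepsilon$ with $O(n^9)$ statistical queries of tolerance $\Omega(\varepsilon/n^4)$.*

*For some choice of $\{f_S\}$, linear classifiers over any feature map of dimension at most $2^n/n^4$ have error at least $1/2-2/n$ on $f'_S$, under the uniform distribution and on average over $S$.*

This theorem bounds queries, not time. Finally, we record the observation that prompted the question.

**Proposition 6.** *The main theorem of Barzilai (2026) remains true when all Stage-1 labels in his algorithm are replaced by $+1$. His class $\mathcal H_m$, of dimension complexity $2^{\Omega(m)}$, satisfies $\operatorname{umc}_\varepsilon(\mathcal H_m)\le\exp(O(m^{2/3}\log^2(m/\varepsilon)))$.*

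Theorem 5 and Proposition 6 are proved in Appendices B.2 and B.3.

## 4 Proof Overview

Under $\mathcal D_0$, the target $h_S$ is almost the parity $\chi_S$, which explains the lower bounds. The upper bound rests on a hint that no reweighting can remove: the alarms in $\mathcal C_S$ are silent on *every* positive example.

An adversary can still add false hints, by choosing positives on which other alarms are silent too. Lemma 2(i) limits this. To silence $K$ alarms, the adversary must use fewer than $L$ distinct positives, and so few points can be memorized. Otherwise, a sign step finds a list of fewer than $K$ alarms that contains the true ones.

The learner must then assemble $S$ from the list. The two-layer network guesses the $k$ true alarms through its initialization, which costs width about $K^k$. The deep network merges two lists at a time, and new alarms cut each merged list from $K^2$ back to $K$. This is why its cost stays polynomial.

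* Section 5.1 constructs the hint map.
* Section 5.2 handles batches with few distinct positives.
* Section 5.3 handles all other batches.
* Section 5.4 analyzes Stage 2.

## 5 Proof of Theorem 4

### 5.1 Few seeds silence many alarms

*Proof of Lemma 2.* We first show two facts about a uniform $r\in\{0,1\}^D$:

$$\mathbb P[\text{some alarm in }\mathcal C_S\text{ fires}]\le\frac1{8n},\qquad\mathbb P[K\text{ given distinct alarms are all silent}]\le N^{-2}.\tag{2}$$

In both systems, $|\mathcal C_S|\le n$ and each alarm fires with probability at most $2n2^{-t}\le1/(8n^2)$. This gives the first bound.

Flat alarms are independent, so the second probability is $(1-2^{-t})^K\le e^{-2n}\le N^{-2}$.

For tree alarms, fix $i\in[2n]$. Let $Y$ count the given sets $V$ for which $\pi_V(r_{ij})=1$ for all $j\in[t]$. Each nonempty $V$ is counted with probability $2^{-t}$. These events are pairwise independent, because two distinct nonzero linear forms over $\mathbb F_2$ are linearly independent. Thus $\operatorname{Var}Y\le\mathbb EY$ and $\mathbb EY\ge(K-1)2^{-t}\ge2$. Chebyshev's inequality gives $\mathbb P[Y=0]\le1/2$. The $2n$ values of $i$ use independent patches, which proves (2).

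Now embed the seeds in the field of size $2^{\max\{n,D\}}$. Let $G(s)$ be the first $D$ bits of the value at $s$ of a uniformly random polynomial of degree less than $L$. The values $G(s)$ are uniform and $L$-wise independent. Every realization has a circuit of size $\operatorname{poly}(n,D)$. We bound the failure probability of each property.

(i) By (2) and a union bound over $K$ alarms and $L$ seeds, the failure probability is at most $N^KN^LN^{-2L}=N^{-n}$.

(ii) Let $X$ count the seeds with $g_S(s)=0$. Since $L\ge n$, we have $\mathbb E\binom Xn\le(N/8n)^n/n!$. If $X>N/n$, then $\binom Xn\ge(N/2n)^n/n!$, because $N\ge2n^2$. Hence $\mathbb P[X>N/n]\le4^{-n}$. Summing over $S$ gives $2^{-n}$.

(iii) For $S\ne S'$,

$$(AA^\top)_{S,S'}=\sum_sg_S(s)g_{S'}(s)\chi_{S\triangle S'}(s).$$

The bits $g_S(s)g_{S'}(s)$ are identically distributed and pairwise independent over $s$, and $\chi_{S\triangle S'}$ sums to zero. So this entry has mean zero and variance at most $N$. Diagonal entries are at most $N$, and therefore $\mathbb E\|AA^\top\|_F^2\le2N^3$. Since $\|A\|^4\le\|AA^\top\|_F^2$, Markov's inequality gives failure probability at most $1/8$.

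The three probabilities sum to less than one. ∎

### 5.2 Few positives can be memorized

Fix a target $h_S$ and a distribution $\mathcal D$, and write $\mathcal L=\mathcal L_{\mathcal D,h_S}$. Every positive example is valid. Let $P$ be the set of distinct seeds of the positive examples in the Stage-1 batch.

For bits $u,u',v$, we have $v=\operatorname{NAND}(u,u')$ exactly when $u+u'+2v\in\{2,3\}$. Summing over the gates, with input wires $a,b$ and output wire $c$, define

$$q(x):=\sum_{\text{gates}}(x_a+x_b+2x_c-2)(x_a+x_b+2x_c-3).$$

Then $q=0$ on valid strings and $q\ge1$ elsewhere. It is a combination of the fixed features, with coefficients of $\ell_1$ norm at most $42d$.

**Lemma 7 (Memorization).** *Whenever $|P|<L$, there is a combination $F_P$ of the fixed features with coefficient norm at most $200Ld$, and these satisfy*

$$\mathbb E\big[\mathbf 1[|P|<L]\,\mathcal L(F_P)\big]\le\frac{3L}{B+1}.$$

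*Proof.* For a seed $s'$, let $\beta_{s'}(x)\in[0,1]$ be the average of the $Q$ fingerprint coordinates of $x$ indexed by $(\xi,s'(\xi))$. Then $\beta_{s'}(E(s'))=1$. Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, so $\beta_{s'}(E(s))\le n/Q\le1/(4L)$ for $s\ne s'$. Put

$$F_P:=-2+4\sum_{s'\in P}\beta_{s'}-4Lq.$$

Its coefficients have $\ell_1$ norm at most $2+4L+168Ld\le200Ld$. It is at least $2$ on $E(P)$, lies in $[-2,-1]$ on the other valid strings, and is at most $-2$ on invalid strings. Its hinge loss therefore vanishes except on positives outside $E(P)$, where it is at most $3$.

Append a test point to the batch. Call one of the $B+1$ indices *exceptional* if its point is positive, differs from the other $B$ points, and those points include fewer than $L$ distinct positives. If some index is exceptional, the whole sequence has at most $L$ distinct positives. Exceptional indices carry different positives, so there are at most $L$ of them. By exchangeability, the test point is exceptional with probability at most $L/(B+1)$. ∎

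### 5.3 Many positives let Stage 1 find the target

Let $Z\subseteq\mathcal C$ be the set of alarms that are silent on $G(s)$ for all $s\in P$. The definition of $h_S$ and Lemma 2(i) give

$$\mathcal C_S\subseteq Z,\qquad\text{and}\qquad|P|\ge L\ \Longrightarrow\ |Z|<K.\tag{3}$$

Every score differentiated in Stage 1 is at most $-2$ on all inputs. The derivative of the hinge loss with respect to the score is thus $0$ on negative examples and $-1$ on positive ones.

**Lemma 8 (Two layers).** *Fix a batch with $|P|\ge L$. With probability at least $1-\varepsilon/4$ over the initialization, some $a^*$ with $\|a^*\|\le200Ld$ satisfies $h_S(x)\langle a^*,\phi(x)\rangle\ge1$ for all $x\in\{0,1\}^d$.*

*Proof.* For $\theta\in\{0,\dots,k-1\}$, call filter $j$ *$\theta$-useful* if, at initialization,

$$(a_{j1},a_{j2})=(-1,0),\qquad(b_{j1},b_{j2})=(0,-\theta),\qquad\operatorname{supp}(w_j)\cap Z=\mathcal C_S.$$

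By (3), each filter is $\theta$-useful independently with probability at least

$$\frac14\cdot\frac1{(k+1)^2}\cdot K^{-k}\Big(1-\frac1K\Big)^K\ge\frac1{16(k+1)^2K^k}.$$

By the choice of $J$, there is a useful filter for every $\theta$, except with probability at most $\varepsilon/4$.

For a useful filter,

$$\partial_{w_{j,c}}\widehat{\mathcal L}=\frac1B\sum_{\text{positive }x\text{ in the batch}}\mathbf 1\big[\langle w_j,x^{(1)}\rangle>0\big]\,x^{(1)}_c\ \ge0.$$

Zero weights therefore remain zero after projection. If $w_{j,c}=1$, then $x_c^{(1)}=1$ already forces the indicator to equal one. So the derivative is positive exactly when $c\notin Z$, and in that case the weight drops to zero. The updated filter is the indicator vector of $\mathcal C_S$.

The trained features thus include $\omega(x):=\sum_{c\in\mathcal C_S}x^{(1)}_c$ and $\operatorname{ReLU}(\sigma(x)-\theta)$ for every $\theta$, where $\sigma(x):=\sum_{c\in\mathcal C_S}x_c^{(2)}$. For $\sigma\in\{0,\dots,k\}$,

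$$(-1)^\sigma=1-2\operatorname{ReLU}(\sigma)+4\sum_{\theta=1}^{k-1}(-1)^{\theta+1}\operatorname{ReLU}(\sigma-\theta).$$

Hence $F^*:=(-1)^\sigma-2\omega-2q$ is a combination of the features, with coefficient norm at most $4k+3+84d$.

If $x=E(s)$ and $g_S(s)=1$, then $F^*(x)=\prod_i\chi_{S\cap I_i}(s)=h_S(x)$. On every other input, $\omega+q\ge1$, so $F^*(x)\le-1=h_S(x)$. ∎

**Lemma 9 (Logarithmic depth).** *For the deep network, the conclusion of Lemma 8 holds for every batch with $|P|\ge L$, with no failure probability.*

*Proof.* At each node, $\partial_{v_V}\widehat{\mathcal L}$ is $B^{-1}$ times the sum of $\alpha_V$ over the positive examples. So the step leaves $v_V=1$ if $V\in Z$ and sets $v_V=0$ otherwise. The candidates at a node are distinct sets and $|Z|<K$. Hence the node retains all its candidates that lie in $Z$.

We claim that every node $I$ retains $\pi_{S\cap I}$. This holds at the leaves. If it holds at both children of $I$, then $\pi_{S\cap I}$ is a candidate at $I$. It is retained because $S\cap I\in\mathcal C_S\subseteq Z$.

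Write $s$ and $r$ for the corresponding patches of an arbitrary input $x$. Then

$$F^*(x):=1-2\pi_S(s)-2\sum_{I\text{ internal}}\alpha_{S\cap I}(r)-2q(x)$$

is a combination of the features, with coefficient norm at most $3+2n+84d$. It equals $\chi_S(s)$ when $x$ is valid and $g_S(s)=1$. On every other input it is at most $-1$. ∎

### 5.4 Completing the proof

Define a comparator $a^*$ by Lemma 7 if $|P|<L$, and by Lemma 8 or 9 otherwise. On the failure event of Lemma 8, set $a^*=0$, which has loss $1$. In all cases $\|a^*\|\le R_{\rm out}$, and

$$\mathbb E\,\mathcal L(\langle a^*,\phi\rangle)\le\frac{3L}{B+1}+\frac\varepsilon4\le\frac\varepsilon2.$$

Condition on Stage 1. Stage 2 minimizes a convex function using unbiased subgradients of norm at most $\Phi$, the bound on $\|\phi\|$ from Appendix A. The standard guarantee for projected SGD (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1) bounds the expected excess loss of the average iterate over $a^*$ by $R_{\rm out}\Phi/\sqrt T\le\varepsilon/4$. The final expected loss is at most $3\varepsilon/4$.

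The deep network examines at most $K^2$ candidates at each of $n-1$ nodes, and all its parameters are polynomial in $n$ and $1/\varepsilon$. The two-layer network runs in time $\operatorname{poly}(d,J,1/\varepsilon)$, where $d=2^{O(n/k)}\operatorname{poly}(n)$ and $J=n^{O(k)}\log(1/\varepsilon)$. Both $n/k$ and $k\log n$ are $O(\sqrt{n\log n})$. ∎

## 6 Discussion

Adapting to the input distribution and adapting to the target are separate advantages, and both occur in distribution-free learning. Barzilai's theorem exhibits the first. Theorems 4 and 5 show that the second can be exponential.

The results have limits. The hint map is chosen at random, the architectures match the layout of the input, and the exponential network bound uses pruning. We do not know whether two layers, or ordinary SGD, can achieve an exponential gap.

For the two network classes, we also prove no dimension lower bound with unrestricted real weights. By Lemma 2(ii), such a bound at constant error amounts to one for approximating the signs of the Hadamard matrix. A superpolynomial bound of that kind would imply superpolynomial lower bounds for depth-two threshold circuits (Alman and Williams, 2017). Theorem 5 avoids this obstacle by using targets that need not be efficiently computable.

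## AI Disclosure

This paper, including its proofs, was written by an AI system.

## References

- E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. NeurIPS, 2021.
- Z. Allen-Zhu, Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
- J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- Z. Chen, Y. Liang, X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS, 2020.
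- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in deep feature learning: Data, compute, width, and luck. NeurIPS, 2023.
- V. Feldman, P. Kamath, N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.
- A. G. Ivakhnenko. Polynomial theory of complex systems. IEEE Trans. Systems, Man, and Cybernetics, 1971.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT, 2020.
- Mausberg. Distribution-independent SQ learning does not imply low dimension complexity. 2026. Cited from Chen et al.
- H. Ngo, E. Porat, A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. ICALP, 2011.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
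- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.
- M. Sipser. Expanders, randomness, or time versus space. JCSS, 1988.
- L. Valiant. A theory of the learnable. CACM, 1984.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

## Appendix A: The Hyperparameters

The number of features is at most $M:=1+d^2+2J$ for the two-layer network and $M:=1+d^2+nK$ for the deep network. Stage 1 keeps the filters binary, since their gradients are nonnegative. Every feature therefore lies in $[0,d]$, and $\|\phi(x)\|\le\Phi:=d\sqrt M$.

| Hyperparameter | Role | Choice |
|---|---|---|
| $B$ | Stage-1 batch size | $\lceil12L/\varepsilon\rceil$ |
| $J$ | Filters in the two-layer network | $\lceil16(k+1)^2K^k\ln(4k/\varepsilon)\rceil$ |
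| $R_{\rm out}$ | Readout radius | $200Ld$ |
| $T$ | Stage-2 steps | $\lceil(4R_{\rm out}\Phi/\varepsilon)^2\rceil$ |
| $\eta$ | Stage-2 step size | $R_{\rm out}/(\Phi\sqrt T)$ |

## Appendix B: Proofs Omitted From the Main Text

### B.1 Proof of Proposition 3

Write $\varphi_s:=\varphi(E(s))$ and $F_{S,s}:=\langle w_S,\varphi_s\rangle$.

(a) The hinge loss at $(S,s)$ is at least $g_S(s)(1-\chi_S(s)F_{S,s})$. By Lemma 2(ii), its average is at least $1-1/n-N^{-2}\sum_{S,s}A_{S,s}F_{S,s}$. By Lemma 2(iii),

$$\sum_{S,s}A_{S,s}F_{S,s}\le\|A\|\Big(\sum_S\|w_S\|^2\Big)^{1/2}\Big(\sum_s\|\varphi_s\|^2\Big)^{1/2}\le2N^{7/4}W\big(\mathbb E_{\mathcal D_0}\|\varphi\|^2\big)^{1/2}.$$

This proves the displayed bound. For a random normalized $\varphi$, average it and apply Jensen's inequality. Loss $1/2$ then requires $2W2^{-n/4}\ge1/2-1/n\ge2/5$.

(b) Wunderlich (2026, Theorem 1.2) proves the following for some $c>0$ and all large $n$. If an $N\times N$ integer matrix $\Gamma$ has no zero entries and disagrees in sign with $(\chi_S(s))_{S,s}$ on at most a third of them, then

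$$\log(2+\operatorname{rank}\Gamma)\,\log(2+\max|\Gamma_{S,s}|)\ge c\sqrt n.$$

Take $\Gamma_{S,s}:=2F_{S,s}+1$. Its signs are the predictions, its rank is at most $p+1$, and its entries have magnitude at most $2U+1$. By Lemma 2(ii), it disagrees with $\chi_S(s)$ on at most a fraction $1/4+1/n\le1/3$ of the entries. Thus $\log(p+3)\log(2U+3)\ge c\sqrt n$. ∎

### B.2 Proof of Theorem 5

Use the tree system and its hint map. Let $f'_S(s):=f_S(s)$ if $g_S(s)=1$, and $f'_S(s):=-1$ otherwise. Lemma 2(ii) gives the closeness claim.

**The learner.** Let $\tau:=\varepsilon/(4L)$ and $\mu(V):=\mathbb P[y=+1,\ \alpha_V(G(s))>0]$. Leaf $i$ holds the list $\{\emptyset,\{i\}\}$. At each internal node, from the bottom up, form all unions of one set from each child's list. Query $\mu(V)$ for each union, and keep $V$ if the answer is at most $\tau$. Every kept set has $\mu(V)\le2\tau$. Since $\mu(S\cap I)=0$, induction shows that $S\cap I$ is kept at every node $I$ that is visited.

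If some list reaches size $K$, stop and take $K$ of its members. Let $Y$ be the set of seeds on which their alarms are all silent. Then $|Y|<L$ by Lemma 2(i), and the positives outside $Y$ have mass at most $2K\tau$. For each $s'\in Y$, query $\mathbb P[s=s',\,y=+1]$. Predict $+1$ exactly on those $s'$ whose answer exceeds $\tau$. There are no false positives, and the error is at most $2K\tau+2L\tau\le\varepsilon$.

Otherwise, the root list has fewer than $K$ members and contains $S$. Query the error of $f'_V$ for each member $V$, and return the one with the smallest answer. Its error is at most $2\tau$. In both cases there are at most $nK^2+L=O(n^9)$ queries.

**The lower bound.** We count sign patterns, as in Ben-David, Eiron and Simon (2002). Choose all values $f_S(s)$ independently and uniformly, and let $p:=\lfloor N/n^4\rfloor$.

Adding a small positive constant to a score matrix of rank at most $p$ preserves its predictions and removes its zeros. The result has rank at most $p+1$. Its entries are thus values of $N^2$ fixed quadratic polynomials in $\nu:=2N(p+1)$ variables. By Warren (1968), $N^2\ge\nu$ quadratics in $\nu$ variables have at most $(8eN^2/\nu)^\nu\le e^{n\nu}$ sign patterns without zeros.

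By Hoeffding's inequality, a fixed pattern differs from $(f_S(s))$ on at most a fraction $1/2-1/n$ of the entries with probability at most $e^{-2N^2/n^2}$. Since $n\nu<2N^2/n^2$, some family $\{f_S\}$ avoids this event for every pattern. Passing to $f'_S$ reduces the error by at most $1/n$. ∎

### B.3 Proof of Proposition 6

We use the notation and the named statements of Barzilai (2026). His analysis uses the labels supplied to Stage 1 in one way only. The definition "Useful neuron" requires $y^{(u)}=+1$ for $u\in\mathcal U$, and the lemma "Useful neurons give counters" uses this to determine the sign of a gradient. Examples outside $\mathcal U$ contribute nothing to that gradient, because the neuron is inactive on them. When all labels are $+1$, the requirement holds automatically.

The sets $\mathcal U_i$ in the lemma "Positive sample compression" are chosen in the analysis, from the inputs and the target, and are unaffected. The bound $\mathbb E\sup_x\|\phi(x)\|^2\le1+16m^5J$ holds for arbitrary gradient signs. His proof therefore applies unchanged, and the law of $\phi$ now depends only on $\mathcal D$.

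His proposition "Approximation by the trained layer", together with the compression lemma, gives a readout of norm at most $\sqrt2$ and hinge loss below $8\varepsilon_0$, with probability at least $1-2\delta$. Use the zero readout otherwise. The expected loss is at most $8\varepsilon_0+2\delta\le\varepsilon$. Normalizing $\phi$ gives

$$\operatorname{umc}_\varepsilon(\mathcal H_m)\le\sqrt{2(1+16m^5J)}=\exp\big(O(m^{2/3}\log^2(m/\varepsilon))\big).\qquad∎$$
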